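# A Spectral Walk Approach for Non-stationary Random Features with Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features let a neural network learn a temporal kernel through its spectrum. For non-stationary kernels, the common practice is to couple two frequencies in each feature, but this does not reproduce the kernel. In this paper, we determine what a correct construction costs. We build features from short random walks in the frequency domain and show that $k$ frequencies per feature approximate every harmonizable kernel of unit spectral variation with uniform error $O(1/\log^2 k)$. The bound does not depend on the dimension or the bandwidth. We then prove that this rate is optimal, even on a single time interval and with infinitely many features. For inputs in $[0,1]^d$ and large bandwidth $\Omega$, the total number of frequencies needed for accuracy $\varepsilon$ is $e^{\Theta(1/\sqrt\varepsilon)}\,d\log\Omega$. The cost is polynomial in $1/\varepsilon$ if the kernel is stationary, or if the approximation may be indefinite. The exponential lower bound also holds for arbitrary learned time encodings composed with an arbitrary hidden representation by an outer product.

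## 1 Introduction

Random Fourier features (Rahimi & Recht, 2007) replace a stationary kernel by an explicit feature map. Their number is polynomial in the inverse accuracy, nearly linear in the dimension, and logarithmic in the bandwidth. They have become a standard way to supply continuous time to sequence models (Xu et al., 2019). Xu et al. (2021) developed this into a general method: compose a hidden layer with the random features of a *temporal kernel*, and learn that kernel through its spectral distribution. Such a kernel need not be stationary, so the method depends on extending the Rahimi–Recht guarantee beyond Bochner's theorem.

Their Proposition 1 asserts such an extension, using the two-frequency features of Ton et al. (2018). The same features are presented as universal in recent work on attention (Z. Yang et al., 2026). However, they are biased, as Jawaid et al. (2026) point out, and the proposition fails as stated. Jawaid et al. recover consistency in one dimension with a regular frequency grid. The grid grows exponentially with the dimension, and they leave the general case open. It has thus remained unclear whether non-stationary kernels admit random Fourier features with the scaling that makes the stationary construction useful.

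We show that the dependence on dimension and bandwidth survives, and that the polynomial dependence on accuracy cannot. Our contributions are as follows.

- We give positive semidefinite random features for every harmonizable kernel. They use $e^{O(1/\sqrt\varepsilon)}$ frequencies each and have error at most $\varepsilon$ on all of $\mathbb R^d$.
- We prove a lower bound with the same exponent $1/\sqrt\varepsilon$. It allows arbitrary frequencies and coefficients, and it extends to piecewise solutions of linear differential equations and to arbitrary time encodings.
- We obtain the optimal error $\Theta(1/\log^2k)$ for $k$ frequencies per feature, and the optimal total number of frequencies up to the constant in the exponent.

## 2 Notations and Background

We write $z\in\mathbb R^d$ for the input, which may be a time $t$ or a covariate–time pair $(x,t)$. The letters $c,C$ denote positive absolute constants that may change between statements. The Chebyshev polynomial of degree $j$ is $T_j$.

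### 2.1 Harmonizable kernels and their features

A positive semidefinite (PSD) kernel is *harmonizable* (Yaglom, 1987) if
$$K(z,z')=\iint e^{i(\omega\cdot z-\omega'\cdot z')}\,F(d\omega,d\omega')$$
for a finite complex measure $F$. Its *spectral variation* is $\|K\|=|F|(\mathbb R^{2d})$. A continuous stationary kernel has $F$ supported on the diagonal, and then $\|K\|=K(0,0)$. Let $\mathcal H_d$ be the class of harmonizable kernels with $\|K\|\le1$. Let $\mathcal H_d(\Omega)$ be the subclass with $F$ supported in $[-\Omega,\Omega]^{2d}$.

A *feature* is a random complex function $\phi$ with finite second moments. Its kernel and its error are
$$K_\phi(z,z')=\mathbb E\,\phi(z)\overline{\phi(z')},\qquad \operatorname{err}_K(\phi)=\sup_{z,z'\in[0,1]^d}|K(z,z')-K_\phi(z,z')|.$$
We measure the size of a Fourier feature in two ways.

- It has **order** $k$ if every realization has the form $\sum_{j\le k}c_je^{i\omega_j\cdot z}$. The joint law of the coefficients and frequencies is arbitrary.
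- It has **width** $Q$ if the same $Q$ frequencies serve all realizations.

A deterministic map $\Phi$ with $m$ coordinates becomes a feature by choosing a uniformly random coordinate and multiplying it by $\sqrt m$. The kernels of width $Q$ are therefore exactly the kernels $\langle\Phi(z),\Phi(z')\rangle$ with $\Phi(z)=W(e^{i\omega_j\cdot z})_{j\le Q}$ for some matrix $W$. When $K$ is real, splitting $\Phi$ into real and imaginary parts gives a real feature map with no larger error.

### 2.2 Difference between sampling a kernel and constructing its features

Suppose $\|K\|=1$, and let $\zeta=dF/d|F|$, so that $|\zeta|=1$. One can draw $(\omega,\omega')$ from $|F|$ and average $\zeta(\omega,\omega')e^{i(\omega\cdot z-\omega'\cdot z')}$. For $K\in\mathcal H_d(\Omega)$, a standard argument (Lemma A.2) gives uniform error $\varepsilon$ on the cube with
$$O\big(\varepsilon^{-2}\,d\log(2+d\Omega/\varepsilon)\big)\tag{1}$$
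samples. For stationary kernels this is the Rahimi–Recht construction. In general the average is not PSD, so it provides no feature map.

The two-frequency feature $\phi(z)=a(e^{i\omega_1\cdot z}+e^{i\omega_2\cdot z})$ restores positivity but changes the kernel.

**Claim 1.** *The kernel $K(t,t')=\sin(\pi t/2)\sin(\pi t'/2)$ belongs to $\mathcal H_1$. Every feature of the above two-frequency form has $\operatorname{err}_K(\phi)\ge1/2$, for any law of $(a,\omega_1,\omega_2)$.*

Indeed, $F$ consists of four atoms of modulus $1/4$. We always have $|\phi(1)|\le|\phi(0)|$, whereas $K(0,0)=0$ and $K(1,1)=1$. Allowing unequal coefficients repairs this example. We will see that no fixed order repairs all examples.

## 3 Methodology

We begin with the idea of the construction. Assume $\|K\|=1$; smaller variation is handled by scaling. A feature map is a square root of its kernel, so we look for a setting in which a square root can be sampled. The measure $|F|$ supplies one, because it defines a Markov chain on frequencies.

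**Claim 2.** *The two marginals of $|F|$ equal a common probability measure $\mu$. For $(\omega,\omega')\sim|F|$, define*
$$(Sh)(\omega')=\mathbb E\big[\zeta(\omega,\omega')h(\omega)\mid\omega'\big].$$
*Then $0\preceq S\preceq I$ on $L^2(\mu)$, and $K(z,z')=\langle Se_z,e_{z'}\rangle$, where $e_z(\omega)=e^{i\omega\cdot z}$.*

The proof is in Appendix A.1. A walk of length $j$ gives an unbiased sample of $S^je_z$. We can therefore sample $p(S)e_z$ for any polynomial $p$, and it remains to choose $p$ with $|p(x)|^2\approx x$ on $[0,1]$.

### 3.1 The random walk representation for non-stationary kernels

For an integer $D\ge1$, put
$$q(x)=x+\frac{T_D(1-2x)^2}{8D^2}.\tag{2}$$
Lemma A.1 shows that $q=|p|^2$ on $\mathbb R$ for a complex polynomial $p(x)=\sum_{j=0}^Dp_jx^j$ with $\sum_j|p_j|\le6^D$.

> **Algorithm 1: one spectral walk feature.**
>
> **Input:** the measure $F$ and an accuracy $\varepsilon\in(0,1)$. Set $D=\lceil1/(2\sqrt\varepsilon)\rceil$ and $R=8D^2\,36^D$.
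>
> 1. Draw a root $\omega_0\sim\mu$.
> 2. For $j=1,\dots,D$, draw $\omega_j$ from the conditional law of $\omega$ given $\omega'=\omega_{j-1}$ under $|F|$. Form
> $$X(z)=\sum_{j=0}^Dp_j\Big(\prod_{l=1}^j\zeta(\omega_l,\omega_{l-1})\Big)e^{i\omega_j\cdot z}.$$
> 3. Run step 2 independently $R$ times **from the same root**, and return the average $\phi$.

**Example 1.** For $D=1$ we have $q(x)=(1+2x)^2/8$. One walk gives
$$X(z)=\big(e^{i\omega_0\cdot z}+2\zeta(\omega_1,\omega_0)e^{i\omega_1\cdot z}\big)/\sqrt8,$$
which is a feature of order two. It has two sources of bias: the polynomial only approximates a square root, and the walk adds its own variance. Longer walks reduce the first, and averaging over a common root reduces the second.

**Theorem 1.** *Let $K$ be harmonizable with $\|K\|=1$. Algorithm 1 returns a feature of order $1+RD\le e^{C/\sqrt\varepsilon}$ such that $K_\phi-K$ is PSD and*
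$$\sup_{z,z'\in\mathbb R^d}|K_\phi(z,z')-K(z,z')|\le\varepsilon.$$
*Suppose also that $\sigma=\int\|\omega\|_2\,d\mu<\infty$ and that $\mathcal Z\subset\mathbb R^d$ has diameter at most $\ell$. If $\phi_1,\dots,\phi_m$ are independent outputs with*
$$m\ge e^{C/\sqrt\varepsilon}\big(d\log(2+\sigma\ell)+\log(1/\delta)\big),$$
*then, with probability at least $1-\delta$,*
$$\sup_{z,z'\in\mathcal Z}\Big|\frac1m\sum_{j=1}^m\phi_j(z)\overline{\phi_j(z')}-K(z,z')\Big|\le2\varepsilon.$$

The proof is in Appendix A.1. The measure $F$ may be complex, singular and of unbounded support. The algorithm needs only to sample from $|F|$ and its conditional laws, and to evaluate $\zeta$.

**Remark 1.** The exponential cost comes from the small nonzero spectrum of $S$. Suppose the spectrum lies in $\{0\}\cup[\gamma,1]$, and use $p(x)=x\sum_{j<D}\binom{2j}{j}4^{-j}(1-x)^j$ instead. The binomial series gives $0\le\sqrt x-p(x)\le(1-x)^D$ on $[0,1]$. Also $p(0)=0$ and $\sum_j|p_j|\le2^D$. The same proof then gives error $\varepsilon$ at order $(2/\varepsilon)^{O(1/\gamma)}$.

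### 3.2 Lower bounds for learned time representations

One might hope to improve Theorem 1 by learning the frequencies, or by replacing sinusoids with other functions. We now rule out these improvements.

A feature on $[0,1]$ has **piecewise order** $k$ if, for each realization, $[0,1]$ splits into intervals with the following property. On the $j$-th interval, the realization solves a homogeneous linear differential equation of order $k_j\ge1$ with constant complex coefficients, and $\sum_jk_j\le k$. The intervals and the equations may be random. This class contains the Fourier features of order $k$. It also covers damped oscillations, impulse responses of time-invariant state-space models, splines, and one-hidden-layer ReLU networks.

**Theorem 2.** *There are absolute constants $\varepsilon_0,c,C>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

**(a) Time alone.** *Some $K\in\mathcal H_1(e^{C/\sqrt\varepsilon})$ has the property that every feature of piecewise order $k$ with $\operatorname{err}_K(\phi)\le\varepsilon$ satisfies $k\ge e^{c/\sqrt\varepsilon}$.*

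**(b) Arbitrary time encodings.** *Let $\log\Omega\ge C/\sqrt\varepsilon$. Some $K\in\mathcal H_2(\Omega)$ has the following property. Suppose*
$$\phi(x,t)=\sum_{j=1}^Q\alpha_j(x)\beta_j(t)$$
*for arbitrary random functions $\alpha_j,\beta_j$, and $\operatorname{err}_K(\phi)\le\varepsilon$. Then $Q\ge e^{c/\sqrt\varepsilon}$. If the $\beta_j$ are deterministic, then $Q\ge e^{c/\sqrt\varepsilon}\log\Omega$.*

**(c) Every dimension.** *Let $\log\Omega\ge C\max\{1,1/(d\sqrt\varepsilon)\}$. Some $K\in\mathcal H_d(\Omega)$ has the property that every feature of width $Q$ with $\operatorname{err}_K(\phi)\le\varepsilon$ satisfies $Q\ge e^{c/\sqrt\varepsilon}\,d\log\Omega$.*

*In each part, $K$ can be chosen real, with $F$ a probability measure.*

Part (b) covers the outer-product composition used by Xu et al. (2021). Take any hidden representation of $x$, form its outer product with any $Q$-dimensional encoding of $t$, and apply any linear layer. Each output coordinate has the displayed form. The same holds for an encoding built from $Q$ joint Fourier modes in $(x,t)$, since each mode is a product. The last sentence of the theorem shows that the usual assumption of a spectral probability measure does not help.

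The proof is in Appendix A.2. We construct a nonnegative variance profile with a small Fourier $\ell^1$ norm that is far from every sum of squares of moderate Fourier $\ell^1$ norm. We then show that accurate features of any of the three kinds would produce such a sum of squares.

### 3.3 The optimal rates

Let $Q_d(\varepsilon,\Omega)$ be the least width that achieves error $\varepsilon$ for every kernel in $\mathcal H_d(\Omega)$. The frequencies may depend on the kernel.

**Theorem 3.**

*(i) For all $d\ge1$ and $k\ge2$,*
$$\frac{c}{\log^2k}\le\sup_{K\in\mathcal H_d}\ \inf_{\phi\text{ of order }k}\operatorname{err}_K(\phi)\le\frac{C}{\log^2k}.$$

*(ii) Under the conditions of Theorem 2(c),*
$$e^{c/\sqrt\varepsilon}\,d\log\Omega\le Q_d(\varepsilon,\Omega)\le e^{C/\sqrt\varepsilon}\,d\log(d\Omega).$$

*(iii) There is a single $K\in\mathcal H_1$ such that, for every $k\ge16$, all features of order $k$ have error at least $c/(\log k\,\log\log k)^2$.*

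The proof is in Appendix A.3. For $\Omega\ge d$, part (ii) reads $Q_d=e^{\Theta(1/\sqrt\varepsilon)}d\log\Omega$.

To see the size of the gap, take $d=1$ and $\varepsilon=C^2/\log^2\Omega$. By (1), $O(\log^5\Omega)$ frequencies suffice for a stationary kernel, and also for an indefinite approximation of a non-stationary one. A feature map for a non-stationary kernel can require $\Omega^{c}$ frequencies.

## 4 Related work

**Non-stationary spectral kernels.** Samo & Roberts (2015), Remes et al. (2017) and Ton et al. (2018) introduced spectral constructions beyond stationarity. Shen et al. (2019) proved that harmonizable mixture kernels are dense under pointwise convergence. The closest positive result is the one-dimensional grid method of Jawaid et al. (2026), which is PSD and consistent for continuous spectral densities. Theorem 1 applies in every dimension without a grid. We are not aware of an earlier dimension-free uniform rate for this class, or of a matching lower bound.

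**Random walks and square roots.** Estimating operator series by random walks goes back to von Neumann and Ulam (Forsythe & Leibler, 1950). Graph random features use walks to factor kernels on the vertices of a graph (Choromanski, 2023; Reid et al., 2024). We apply this idea to frequencies. Correcting a polynomial to make it globally nonnegative is a known sum-of-squares device (Stengle, 1996; Lee et al., 2016). J. Yang et al. (2022) use square roots to find sparse sums of squares on finite groups.

**Exact factorization.** A PSD matrix with summable entries need not equal $\sum_jv_jv_j^*$ with $\sum_j\|v_j\|_1^2<\infty$. This is the negative answer to a problem of Feichtinger, Heil and Larson (Balan & Jiang, 2024; Bandeira et al., 2024). That result concerns exact factorization on a fixed index set. We allow approximation and a free choice of frequencies.

**Sum-of-squares lower bounds.** Our lower bound rests on the knapsack theorem of Grigoriev (2001) and Laurent (2003). Lemma A.3 is a special case, up to constants, of a theorem of Lee et al. (2016); we include a short proof. The selector substitution in Lemma A.4 follows Krause & Pudlák (1997), and its sampling step is Maurey's (Pisier, 1981). Lee et al. (2015) use a related substitution for semidefinite extension complexity. Reshaping time samples into a low-rank matrix is standard in tensor approximation (Khoromskij, 2011).

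## 5 Discussion

We have determined how far the uniform guarantee for random Fourier features extends beyond stationarity. Spectral walks preserve its dependence on dimension and bandwidth. Positive semidefiniteness forces a cost of $e^{\Theta(1/\sqrt\varepsilon)}$ in the accuracy, and replacing sinusoids by a learned time encoding does not remove it.

**Scope and limitation.** The results concern worst-case uniform kernel approximation. They do not give lower bounds on prediction risk, and particular kernels can be much easier (Remark 1). The constants in the two exponents are far apart, and we report no experiments. Theorem 2(b) covers linear layers after the composition. Whether subsequent nonlinear layers can achieve polynomial size for every harmonizable kernel remains open.

## A Appendix

### A.1 Supplementary material for Section 3.1

#### A.1.1 Proof for Claim 2

We have $K(z,z')=\overline{K(z',z)}$. By uniqueness of the Fourier transform, swapping the two coordinates conjugates $F$. Hence $|F|$ is symmetric and its marginals agree.

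Conditional Jensen gives $\|S\|\le1$. By definition,
$$\langle Sh,h'\rangle=\iint h(\omega)\overline{h'(\omega')}\,F(d\omega,d\omega'),$$
which gives the formula for $K$. Since $K$ is PSD, $\langle Sh,h\rangle\ge0$ on the span of the $e_z$. This span is dense in $L^2(\mu)$, again by Fourier uniqueness. The Hilbert space is complex, so $S$ is self-adjoint and PSD. ∎

#### A.1.2 Proof for Theorem 1

**Lemma A.1.** *The polynomial (2) equals $|p|^2$ on $\mathbb R$ for a complex polynomial $p$ of degree $D$ with $\sum_j|p_j|\le6^D$.*

*Proof.* Clearly $q(x)\ge0$ for $x\ge0$. For $y>0$, convexity of $T_D$ on $[1,\infty)$ and $T_D'(1)=D^2$ give
$$T_D(1+2y)^2\ge(1+2D^2y)^2\ge8D^2y.$$
Thus $q(-y)\ge0$. A nonnegative real polynomial of degree $2D$ factors as $|p|^2$ with $\deg p=D$, by pairing its roots.

Write $p(x)=\sum_ja_jT_j(1-2x)$. Since $|p|^2\le9/8$ on $[0,1]$, Chebyshev orthogonality gives $|a_0|^2+\frac12\sum_{j\ge1}|a_j|^2\le9/8$.

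The roots of $T_j(1-2x)$ are positive, so its coefficients alternate in sign and their absolute values sum to $T_j(3)$. The Chebyshev recurrence gives $T_j(3)\le6^j/2$ for $j\ge1$. By Cauchy–Schwarz,
$$\Big(\sum_j|p_j|\Big)^2\le\frac98\Big(1+2\sum_{j=1}^DT_j(3)^2\Big)\le\frac98\Big(1+\frac{18}{35}36^D\Big)\le36^D.\qquad∎$$

**Lemma A.2.** *Let $\mathcal Z\subset\mathbb R^d$ have diameter at most $\ell$. Let $Z_1,\dots,Z_m$ be i.i.d. random functions on $\mathcal Z^2$, bounded in modulus by $B$. Suppose they are Lipschitz in each argument with a random constant of mean at most $B\sigma$. If*
$$m\ge CB^2\varepsilon^{-2}\big(d\log(2+B\sigma\ell/\varepsilon)+\log(1/\delta)\big),$$
*then $\sup|m^{-1}\sum_jZ_j-\mathbb EZ_1|\le\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Take a net of radius $\rho=\varepsilon/(16B\sigma)$ and size $n\le(1+2\ell/\rho)^d$. If $\sigma=0$, one point suffices. Moving both arguments to the net changes the supremum by at most $4\rho B\sigma=\varepsilon/4$ in expectation.

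Apply Hoeffding's maximal inequality to the real and imaginary parts. The expected maximum over the net is at most $2B\sqrt{2\log(2n^2)/m}\le\varepsilon/4$.

Changing one $Z_j$ changes the supremum by at most $2B/m$. By McDiarmid's inequality, with probability at least $1-\delta$ the supremum exceeds its mean by at most $B\sqrt{2\log(1/\delta)/m}\le\varepsilon/2$. ∎

We now prove the theorem. By the Markov property,
$$\psi(z):=\mathbb E[X(z)\mid\omega_0]=(p(S)e_z)(\omega_0).$$
Consequently $K_\psi(z,z')=\langle q(S)e_z,e_{z'}\rangle$. The $R$ walks are independent given the root, so $K_\phi=K_\psi+R^{-1}K_{X-\psi}$. Hence
$$K_\phi(z,z')-K(z,z')=\frac{\langle T_D(I-2S)^2e_z,e_{z'}\rangle}{8D^2}+\frac{K_{X-\psi}(z,z')}{R}.$$

Both terms are PSD. The first has diagonal at most $1/(8D^2)$, because $|T_D|\le1$ on $[-1,1]$. The second has diagonal at most $\mathbb E|X(z)|^2/R\le36^D/R=1/(8D^2)$. A PSD kernel is bounded in modulus by the supremum of its diagonal, so the error is at most $1/(4D^2)\le\varepsilon$. The order is $1+RD$, and $D\le3/(2\sqrt\varepsilon)$.

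For the second assertion, note that every sampled frequency has law $\mu$. The coefficients attached to these frequencies have deterministic moduli with sum at most $6^D$. Thus $|\phi|\le6^D$, and the Lipschitz constant of $\phi$ has mean at most $6^D\sigma$. Apply Lemma A.2 to $\phi(z)\overline{\phi(z')}$ with $B=36^D$, and absorb the factors depending only on $\varepsilon$ into $e^{C/\sqrt\varepsilon}$. ∎

### A.2 Supplementary material for Section 3.2

For a function $\psi$ on a finite abelian group, write $\psi=\sum_\chi\hat\psi(\chi)\chi$, where $\chi$ ranges over the characters. Put $\|\psi\|_A=\sum_\chi|\hat\psi(\chi)|$. This norm is submultiplicative and dominates $\|\psi\|_\infty$.

We say that $h$ has **cost at most $L$** if $h=\mathbb E|\psi|^2$ for a random $\psi$ with $\mathbb E\|\psi\|_A^2\le L$. Cost bounds add over finite sums: choose a summand uniformly at random and rescale it.

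Throughout, $r\ge1$ is an integer, $n=4r+1$ and $\nu=3n$.

#### A.2.1 A variance profile that is far from cheap sums of squares

For $h$ on $\{\pm1\}^n$, let $\tilde h(s)$ be the polynomial of degree at most $n$ that interpolates the averages of $h$ over the level sets $\sum_ig_i=s$, for $s=-n,-n+2,\dots,n$. We use two published facts.

- **Minsky & Papert (1969).** The degree of $\tilde h$ is at most the multilinear degree of $h$.
- **Grigoriev (2001); Laurent (2003).** If $n$ is odd and $h=a^2$ on $\{\pm1\}^n$ for a real polynomial $a$ of degree at most $(n-1)/2$, then $\tilde h(0)\ge0$.

Define
$$f_0(g)=\frac{(\sum_ig_i)^2-1}{n^2}=\frac{n-1+\sum_{i\ne j}g_ig_j}{n^2},\qquad g\in\{\pm1\}^n.$$
This function is nonnegative because $n$ is odd.

**Lemma A.3.** *If $h$ is an average of sums of squared moduli of polynomials of degree at most $r$, then $\|h-f_0\|_\infty\ge1/(\pi n^2)$.*

*Proof.* Put $e(s)=n^2\tilde h(s)-(s^2-1)$. Applying the two facts to real and imaginary parts gives $\deg e\le2r$ and $e(0)\ge1$. At each interpolation node, $|e(s)|\le n^2\|h-f_0\|_\infty$.

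The polynomial
$$w(s)=\frac{(-1)^r\,n\,T_{2r+1}(s/n)}{(2r+1)s}$$
has degree $2r$ and satisfies $w(0)=1$. At the nodes, $|w(s)|\le2/|s|$.

Let $L_s$ be the Lagrange basis polynomial for the node $s=n-2j$. Then
$$|L_s(0)|=\frac{(n!!)^2}{|s|\,2^nj!(n-j)!}\le\frac1{|s|}\cdot\frac{(n!!)^2}{(n+1)!!\,(n-1)!!}\le\frac2{\pi|s|},$$
since the Wallis product in the middle increases to $2/\pi$. As $\deg(ew)\le n$, interpolation gives
$$1\le e(0)w(0)\le n^2\|h-f_0\|_\infty\cdot\frac4\pi\sum_{s\in\mathbb Z\text{ odd}}\frac1{s^2}=\pi n^2\|h-f_0\|_\infty.\qquad∎$$

We next pass from degree to cost. Group the variables of $\{\pm1\}^\nu$ into triples $(y_i,y_i',s_i)$, and set
$$g_i=\tfrac12(1+s_i)y_i+\tfrac12(1-s_i)y_i'.$$
Thus $s_i$ selects one of $y_i,y_i'$. Substitute into the second formula for $f_0$ and call the result $f_1$. It is multilinear of degree four and nonnegative on the cube. Since $\|g_i\|_A=2$, we have $\|f_1\|_A\le4$.

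**Lemma A.4.** *If $h$ has cost at most $L$ on $\{\pm1\}^\nu$, then $\|h-f_1\|_\infty\ge1/(\pi n^2)-2L\,2^{-r/3}$.*

*Proof.* Write $h=\mathbb E|\psi|^2$, and let $k=\lceil2^{r/3}\rceil$. Given $\psi\neq0$, draw $k$ independent characters with probabilities $|\hat\psi(\chi)|/\|\psi\|_A$. Let $\psi'$ be the average of the corresponding terms $\|\psi\|_A\,\chi\,\hat\psi(\chi)/|\hat\psi(\chi)|$. Put $\psi'=0$ if $\psi=0$. Then $|\psi'|\le\|\psi\|_A$ and
$$\mathbb E\big[|\psi'|^2\mid\psi\big]=|\psi|^2+\frac{\|\psi\|_A^2-|\psi|^2}{k}.$$
So $h'=\mathbb E|\psi'|^2$ is within $L/k$ of $h$.

Choose $s$ uniformly and independently of $\psi,\psi'$. Denote the selected variables by $g$ and the unselected ones by $w$. For fixed $g$, average $h'$ over $s$ and $w$, and call the result $h''(g)$. Then
$$\|h''-f_0\|_\infty\le\|h-f_1\|_\infty+L/k.$$

Call a pair of sampled characters *distant* if their exponents on $(y_i,y_i')$ differ for more than $r$ indices $i$. At each such index, the exponents agree on the unselected variable with probability at most $1/2$, independently over $i$. Let $\mathcal B$ be the event that some distant pair agrees on all of $w$. Conditionally on $\psi$ and the sample,
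$$\Pr(\mathcal B)\le\binom k2\,2^{-r-1}\le2^{-r/3}.$$
So $\mathcal B$ contributes at most $L2^{-r/3}$ to each value of $h''$.

Outside $\mathcal B$, group the terms of $\psi'$ by their exponents on $w$. By Parseval, the average of $|\psi'|^2$ over $w$ is the sum of the squared moduli of these groups. Within a group, the exponents on $g$ differ from those of a fixed member in at most $r$ places. Multiplying by that member's character preserves the modulus and gives a polynomial in $g$ of degree at most $r$.

The part of $h''$ coming from outside $\mathcal B$ therefore satisfies the hypothesis of Lemma A.3. It follows that
$$\frac1{\pi n^2}\le\|h-f_1\|_\infty+\frac Lk+L2^{-r/3}.\qquad∎$$

Finally, we store the Boolean variables in the digits of the input. Fix $N=2^{20}$ and $b=2N$, and put $\eta=1/(1500r^2)$.

**Lemma A.5.** *There is an absolute constant $r_0$ with the following property. Let $r\ge r_0$ and $G_0=\prod_{l=1}^d\mathbb Z/b^{j_l}\mathbb Z$, where $j_l\ge0$ and $\sum_lj_l=\nu$. Then some $f\ge0$ on $G_0$ with $\|f\|_A\le1$ satisfies $\|h-f\|_\infty>\eta$ for every $h$ of cost at most $2^{r/8}$.*

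*Proof.* **Construction of $f$.** Let $\tau$ be the continuous 2-periodic function that equals $1$ on $[0,\frac12]$, equals $-1$ on $[1,\frac32]$, and is linear in between. It has only odd harmonics, and $\tau'$ has mean square $8$. By Cauchy–Schwarz, its Fourier coefficients have absolute sum at most
$$\sqrt8\,\Big(\sum_{m\in\mathbb Z\text{ odd}}\frac1{\pi^2m^2}\Big)^{1/2}=\sqrt2.$$

For $0\le j<j_l$, put $Y_{l,j}(u)=\tau(u_l/b^j)$. Since $b$ is even, each harmonic of this function is a character of $G_0$. Hence $\|Y_{l,j}\|_A\le\sqrt2$. There are $\nu$ such functions, and we define $f=f_1(Y)/16$.

A multilinear function that is nonnegative on $\{\pm1\}^\nu$ is nonnegative on $[-1,1]^\nu$, so $f\ge0$. Also $\|f\|_A\le4(\sqrt2)^4/16=1$.

**Reduction to the cube.** For digits $v\in\{0,\dots,N-1\}^\nu$, let $u(v)_l=\sum_jv_{l,j}b^j$. Modulo 2, the number $u(v)_l/b^j$ equals $v_{l,j}$ plus a remainder between $0$ and $(N-1)/(b-1)<1/2$. Thus $Y(u(v))=(-1)^v$, coordinate by coordinate.

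Suppose $h=\mathbb E|\psi|^2$ with $\mathbb E\|\psi\|_A^2\le2^{r/8}$. For $y\in\{\pm1\}^\nu$, let $h_1(y)$ be the average of $h(u(v))$ over all $v$ with $(-1)^v=y$. Then
$$\|16h_1-f_1\|_\infty\le16\|h-f\|_\infty.$$

**The cost of $h_1$.** For $\theta$ uniform on $[0,2\pi)^\nu$, put
$$\psi_\theta(y)=(2/N)^{\nu/2}\sum_{v:\,(-1)^v=y}\psi(u(v))\,e^{-i\theta\cdot v}.$$
Parseval gives $h_1=\mathbb E|\psi_\theta|^2$.

A character $\chi$ of $G_0$ satisfies $\chi(u(v))=e^{i\xi\cdot v}$ for some real vector $\xi$. With $\Delta(t)=N^{-1/2}\sum_{m=0}^{N-1}e^{imt}$, we get
$$\chi_\theta(y)=\prod_{j=1}^\nu\frac{\Delta(\xi_j-\theta_j)+y_j\,\Delta(\xi_j-\theta_j+\pi)}{\sqrt2}.$$

The function $\Delta$ has mean square one and satisfies $|\Delta(t)|\le1/(\sqrt N\,|\sin(t/2)|)$. So the smaller of $|\Delta(t)|$ and $|\Delta(t+\pi)|$ is at most $\sqrt{2/N}$, and the larger has mean at most $\sqrt2$. Therefore
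$$\mathbb E_\theta\|\chi_\theta\|_A^2=\big(1+\mathbb E_t|\Delta(t)\Delta(t+\pi)|\big)^\nu\le(1+2/\sqrt N)^\nu\le2^{r/12},$$
where we used $\nu\le15r$. The map $\psi\mapsto\psi_\theta$ is linear, so Minkowski's inequality gives $\mathbb E_\theta\|\psi_\theta\|_A^2\le2^{r/12}\|\psi\|_A^2$. Thus $h_1$ has cost at most $2^{r/8+r/12}$.

Applying Lemma A.4 to $16h_1$ yields
$$\|h-f\|_\infty\ge\frac1{16\pi n^2}-2\cdot2^{-r/8}.$$
Since $n\le5r$ and $400\pi<1500$, this exceeds $\eta$ for all large $r$. ∎

#### A.2.2 From low-rank features to cheap sums of squares

Fix $r\ge r_0$ and $f$ as in Lemma A.5, and put $\kappa=2^{r/8}/2$. Let $G$ be a finite abelian group with a subgroup $H$ such that $G/H=G_0$. We identify functions on $G_0$ with $H$-invariant functions on $G$. This preserves $\|\cdot\|_A$.

**Lemma A.6.** *Let $V$ be a random complex matrix indexed by $G\times G$. Suppose that, for all $u,v,u',v'$,*
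$$\Big|\mathbb E\,V(u,v)\overline{V(u',v')}-f(u+v)\,\mathbf 1[u+v=u'+v']\Big|\le\varepsilon\le\eta/5.\tag{A.1}$$

*(i) If $\operatorname{rank}V\le k$ almost surely, then $k>\kappa$.*

*(ii) If the columns of $V$ lie almost surely in a fixed space of dimension $Q$, then $Q\ge\kappa\log(\eta|H|/5)/\log6$.*

*Proof.* Put $\psi(g)=|G|^{-1}\sum_uV(u,g-u)$. Averaging (A.1) shows that $\mathbb E\psi(g)\overline{\psi(g')}$ is within $\varepsilon$ of $f(g)\mathbf 1[g=g']$.

For a character $\lambda$ of $H$, let $\mathcal C_\lambda$ be the set of characters of $G$ that restrict to $\lambda$. Let $\psi_\lambda$ be the part of $\psi$ with spectrum in $\mathcal C_\lambda$, and put $h_\lambda=\mathbb E|\psi_\lambda|^2$. Dividing $\psi_\lambda$ by a member of $\mathcal C_\lambda$ gives a function on $G_0$. So $h_\lambda$ has cost at most $\mathbb E\|\psi_\lambda\|_A^2$ on $G_0$.

For $y\in H$, average $\mathbb E\psi(g+w+y)\overline{\psi(g+w)}$ over $w\in H$. Orthogonality of characters gives
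$$\Big\|\sum_\lambda\lambda(y)h_\lambda-\mathbf 1[y=0]\,f\Big\|_\infty\le\varepsilon.\tag{A.2}$$

Give $G$ the uniform probability measure, and let $V$ act on $L^2(G)$ by $(Va)(u)=|G|^{-1}\sum_vV(u,v)a(v)$. Then $\hat\psi(\chi)=\langle V\bar\chi,\chi\rangle$. Moreover,
$$\mathbb E\sum_\chi\|V\bar\chi\|_2^2=|G|^{-2}\sum_{u,v}\mathbb E|V(u,v)|^2\le1+\varepsilon\le2.\tag{A.3}$$

Let $P$ be the orthogonal projection onto a space containing the range of $V$. Put $m_\lambda=\sum_{\chi\in\mathcal C_\lambda}\|P\chi\|_2^2$, so that $\sum_\lambda m_\lambda=\operatorname{rank}P$. Since $|\hat\psi(\chi)|\le\|V\bar\chi\|_2\|P\chi\|_2$, Cauchy–Schwarz gives
$$\|\psi_\lambda\|_A^2\le m_\lambda\sum_{\chi\in\mathcal C_\lambda}\|V\bar\chi\|_2^2.\tag{A.4}$$

**Part (i).** For each realization, let $P$ project onto the range of $V$. Then every $m_\lambda\le k$. By (A.3) and (A.4), $\sum_\lambda h_\lambda$ has cost at most $2k$. By (A.2) with $y=0$, it is within $\varepsilon$ of $f$. Lemma A.5 forces $2k>2^{r/8}$.

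**Part (ii).** Let $P$ project onto the fixed space. Call $\lambda$ *heavy* if $m_\lambda>\kappa$, and *light* otherwise. There are at most $Q/\kappa$ heavy characters. By (A.3) and (A.4), the sum of the light $h_\lambda$ has cost at most $2\kappa=2^{r/8}$.

Divide the unit circle into six equal arcs. By the pigeonhole principle, there is a nonempty set $E\subset H$ with $|E|\ge|H|\,6^{-Q/\kappa}$ on which each heavy character stays within one arc. Put $c_\lambda=\big||E|^{-1}\sum_{y\in E}\lambda(y)\big|^2$. These numbers are nonnegative, and $c_\lambda\ge\cos(\pi/3)=1/2$ for heavy $\lambda$.

Average (A.2) over $y=y_1-y_2$ with $y_1,y_2\in E$. Since $f\le1$, we get
$$\sum_\lambda c_\lambda h_\lambda\le\varepsilon+1/|E|.$$
Every $h_\lambda$ is nonnegative, so the sum of the heavy $h_\lambda$ is at most $2\varepsilon+2/|E|$. By (A.2) with $y=0$, the light sum is then within $3\varepsilon+2/|E|$ of $f$.

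Lemma A.5 gives $3\varepsilon+2/|E|>\eta$, so $|E|<5/\eta$. Combining the two bounds on $|E|$ proves (ii). ∎

#### A.2.3 Proof for Theorem 2

Set $r=\lfloor(7500\varepsilon)^{-1/2}\rfloor$, so that $\varepsilon\le\eta/5$. For $\varepsilon_0$ small enough, we have $r\ge r_0$ and $\kappa\ge8e^{c/\sqrt\varepsilon}$.

**The basic kernel.** Let $M=b^J$ with $dJ\ge\nu$, and let $G=(\mathbb Z/M\mathbb Z)^d$. Choose $0\le j_l\le J$ with sum $\nu$. Reducing coordinate $l$ modulo $b^{j_l}$ maps $G$ onto $G_0$, with kernel $H$ of size $M^d/b^\nu$. Represent elements of $G$ by vectors in $\{0,\dots,M-1\}^d$, and define
$$I_g(z)=M^{-d}\sum_{q\in\{0,\dots,M-1\}^d}e^{2\pi iq\cdot(z-g)/M},\qquad K_*(z,z')=\sum_{g\in G}f(g)I_g(z)\overline{I_g(z')}.$$
The kernel $K_*$ is PSD. At integer points,
$$K_*(z,z')=f(z)\,\mathbf 1[z\equiv z'\bmod M].\tag{A.5}$$
Its spectral atom at $(2\pi q/M,\,2\pi q'/M)$ is $\Gamma_{qq'}=M^{-d}\hat f(q-q')$. Therefore $\|K_*\|=\|f\|_A\le1$.

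**Part (a).** Take $d=1$, $J=\nu$ and $K(t,t')=K_*(2M^2t,2M^2t')$. The bandwidth is at most $4\pi M^2\le e^{C/\sqrt\varepsilon}$. Given a feature with error at most $\varepsilon$, set
$$V(u,v)=\phi\Big(\frac{u+(M+1)v}{2M^2}\Big),\qquad0\le u,v<M.$$
These sample points lie in $[0,1]$. Since $u+(M+1)v\equiv u+v\pmod M$, equation (A.5) gives (A.1).

The columns of $V$ sample disjoint consecutive time windows. The solution space of a constant-coefficient equation of order $k_j$ is translation invariant and has dimension $k_j$. So the columns whose windows lie inside the $j$-th interval span at most $k_j$ dimensions. Fewer than $k$ columns meet more than one interval. Hence $\operatorname{rank}V\le2k$, and Lemma A.6(i) gives $k>\kappa/2$.

**Part (c).** Let $J$ be the largest integer with $16\pi b^J\le\Omega$. If $C$ is large enough, the hypothesis gives $M\ge\sqrt\Omega$, $dJ\ge\nu$, and
$$\log(\eta|H|/5)\ge\tfrac12d\log\Omega-15r\log b-\log(7500r^2)\ge\tfrac14d\log\Omega.$$
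Take $K(z,z')=K_*(2Mz,2Mz')$, which belongs to $\mathcal H_d(\Omega)$, and put $V(u,v)=\phi((u+v)/(2M))$. Then (A.1) holds. Every column of $V$ lies in the span of the $Q$ fixed vectors $u\mapsto e^{i\omega_j\cdot u/(2M)}$. Lemma A.6(ii) gives $Q\ge\kappa\,d\log\Omega/(4\log6)$.

**Part (b).** Construct $K_*$ as in part (c) with $d=1$, and take
$$K((x,t),(x',t'))=K_*\big(M(x+t),M(x'+t')\big),\qquad V(u,v)=\phi(v/M,\,u/M).$$
Again (A.1) holds. The columns lie in the span of the vectors $u\mapsto\beta_j(u/M)$. Lemma A.6(i) gives the first assertion. If the $\beta_j$ are deterministic, Lemma A.6(ii) gives the second.

**Making the spectral measure a probability measure.** Let $\mathbf e$ be the first coordinate vector. Let $\Gamma'$ be the coefficient matrix of $K_*(z-\mathbf e/4,\,z'-\mathbf e/4)$. It is PSD, and its entries have absolute sum at most one. Splitting real and imaginary parts into positive and negative parts, write
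$$\Gamma'=\sum_{l=0}^3i^l\,\Gamma_l$$
with each $\Gamma_l$ entrywise nonnegative. Let $\Lambda$ be the diagonal matrix of row sums of $\sum_l\Gamma_l$. For $a,a'\in\{0,1,2,3\}$, define the blocks
$$\Gamma^+_{aa'}=\tfrac14\Gamma_{(a-a')\bmod4}+\tfrac18\,\mathbf 1[a-a'\text{ even}]\,\Lambda.$$

This matrix is entrywise nonnegative, and its entries sum to at most $2\sqrt2$. It is block circulant, with Fourier blocks
$$\tfrac14\Big(\sum_lw^l\Gamma_l+\tfrac12(1+w^2)\Lambda\Big),\qquad w^4=1.$$
For $w=\pm i$, these are $\Gamma'/4$ and its complex conjugate. For $w=\pm1$, they are real, symmetric and diagonally dominant with nonnegative diagonal. Thus $\Gamma^+$ is PSD.

Let $K^+$ have coefficient matrix $\Gamma^+$ on the frequencies $2\pi q/M+2\pi a\mathbf e$. On $\mathbb Z^d+\mathbf e/4$ we have $e^{2\pi iaz_1}=i^a$. Also $\sum_{a,a'}i^{a-a'}\Gamma^+_{aa'}=\Gamma'$. Therefore
$$K^+(z+\mathbf e/4,\,z'+\mathbf e/4)=K_*(z,z')\qquad(z,z'\in\mathbb Z^d).$$
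Taking the real part preserves these values, positive semidefiniteness, and the nonnegativity and mass of the spectral measure. Dividing by that mass, which is less than 3, makes the measure a probability measure.

Now repeat the three arguments with this kernel in place of $K_*$, choosing $r$ for accuracy $3\varepsilon$. Replace $u$ by $u+\mathbf e/4$ in the sample points, and multiply $V$ by the square root of the mass. The sample points stay in the unit cube, and (A.1) holds with $3\varepsilon$. The bandwidth bounds grow by a factor of four, which the choices above allow. ∎

### A.3 Supplementary material for Section 3.3

**Proof for Theorem 3(i).** For large $k$, the upper bound is Theorem 1 with $\varepsilon=C^2/\log^2k$. For bounded $k$, the zero feature has error at most one. For the lower bound, apply Theorem 2(a) with $\varepsilon=\min\{\varepsilon_0,\,c^2/(4\log^2k)\}$, so that $e^{c/\sqrt\varepsilon}>k$. In dimension $d$, let the kernel depend only on the first coordinate and restrict the feature to that axis.

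**Proof for Theorem 3(ii).** The lower bound is Theorem 2(c). For the upper bound, apply Theorem 1 with accuracy $\varepsilon/2$, $\delta=1/2$, $\ell=\sqrt d$ and $\sigma\le\sqrt d\,\Omega$. A successful sample gives a feature map of width at most $m(1+RD)\le e^{C/\sqrt\varepsilon}d\log(d\Omega)$.

**Proof for Theorem 3(iii).** Fix $j_0\ge1$ with $4^{-j_0}\le\varepsilon_0$. For $j\ge j_0$, choose intervals $U_j$ whose concentric triples are disjoint subsets of $[0,1]$. Let $K_j$ be the kernel of Theorem 2(a) at accuracy $4^{-j}$, moved to $U_j$ by an affine change of variable. This change preserves the spectral variation of a kernel and the order of a feature.

Write $2U_j$ for the concentric double of $U_j$, and put
$$w_j=|U_j|^{-1}\,\mathbf 1_{2U_j}*\mathbf 1_{[-|U_j|/2,\,|U_j|/2]}.$$
This function equals one on $U_j$ and vanishes outside its triple. By Cauchy–Schwarz and Plancherel, it is the Fourier transform of a measure of variation at most $\sqrt2$. Hence
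$$K(t,t')=\sum_{j\ge j_0}\frac{w_j(t)w_j(t')K_j(t,t')}{4j^2}$$
belongs to $\mathcal H_1$ and equals $K_j/(4j^2)$ on $U_j^2$.

Given $k\ge16$, let $j\ge j_0$ be the least index with $e^{c2^j}>k$. Then $2^j\le C\log k$ and $j\le C\log\log k$. By Theorem 2(a), every feature of order $k$ has error on $U_j^2$ at least
$$\frac{4^{-j}}{4j^2}\ge\frac{c'}{(\log k\,\log\log k)^2}$$
for an absolute constant $c'>0$. ∎
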